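# Link Sparsification for Multiple Instance Learning on Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple instance learning on structured data (MILSD) penalizes the difference between the soft labels of linked bags. This paper asks how many of the links are needed. Consider $n$ bags of at most $r$ instances in $\mathbb{R}^d$, joined by any graph with positive weights. We prove that $O\big(\frac n\varepsilon\sqrt{d\ln(r/\varepsilon)}\big)$ reweighted links preserve the graph term, and all of its concave-convex surrogates, within a factor $1\pm\varepsilon$ for every linear classifier. For $d\ge5$, $r\ge2$, small $\varepsilon$ and $n\ge\varepsilon^{-2}$, the smaller of this bound and the classical $O(n/\varepsilon^2)$ is optimal up to a factor $O(\sqrt{\ln(1/\varepsilon)})$. It is optimal up to a constant if, for a fixed $\gamma>0$, either $r\ge\varepsilon^{-\gamma}$ or $\ln(1/\varepsilon)\le d\le\varepsilon^{\gamma-2}$. The upper bound comes from a general theorem on graphs: any family of cuts of VC dimension $d$ can be preserved with $O\big(\frac n\varepsilon\sqrt{d\ln(1/\varepsilon)}\big)$ edges. This removes every factor of $\ln n$ from the bounds given by graphical sketches, and it is tight for $9\le d\le\varepsilon^{\gamma-2}$, small $\varepsilon$ and $n\ge\varepsilon^{-2}$.

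## 1 Introduction

In *Multiple Instance Learning* (MIL), a linear classifier scores a bag by the largest score among its instances [2]. Zhang et al. [22] added relational information to this model through a graph term. In their I-MILSD formulation the links join instances, and in B-MILSD they join bags. Each link of B-MILSD contributes up to $2r$ constraints to every subproblem of the concave-convex procedure (CCCP), and the large number of links motivates the solver in [22]. It is natural to ask whether most links can be discarded before training, once for all labels and trade-off parameters.

For I-MILSD, the graph term is the $\ell_1$ norm of a linear function of the classifier. So $O(\varepsilon^{-2}d\ln 2d)$ links suffice, however many instances there are [8, 21]; see also [17]. The maximum in B-MILSD breaks this argument, and two general tools remain. Cut sparsifiers [6] have $O(n/\varepsilon^2)$ edges [4], which is optimal when all cuts must be preserved [1]. Graphical sketches [7] depend on $1/\varepsilon$ linearly but are superlinear in $n$. The best such bound we know is by Lau, Wang and Zhou [11, Theorem 1.5]. For unweighted graphs it gives $O\big(\frac n\varepsilon\sqrt{d\ln(nr)}\,\ln^3n\big)$ links in our problem.

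In this paper we obtain a bound that is both linear in $n$ and nearly linear in $1/\varepsilon$. There are three results.

1. Every weighted B-MILSD graph can be reduced to $O\big(\frac n\varepsilon\sqrt{d\ln(r/\varepsilon)}\big)$ links. This follows from a sparsification theorem for any family of cuts with polynomially many traces (Theorem 3).
2. For $n\ge\varepsilon^{-2}$ and small $\varepsilon$, the bounds for bags and for VC classes are tight in the ranges stated in the abstract (Theorems 4 and 5). Already with two instances per bag in $\mathbb{R}^5$, $\Omega(n/\varepsilon)$ links can be necessary.
3. The bound cannot be reached without looking at the instances. For $n\ge\varepsilon^{-4}$ and small $\varepsilon$, a method that sees only the graph needs $\Omega\big(\frac n\varepsilon\min\{1/\varepsilon,\sqrt{\ln n}\}\big)$ links (Theorem 6).

## 2 Methodology

### 2.1 Problem Statement and Notation

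We are given $n$ nonempty bags $\mathbf B_p=\{\mathbf B_{p1},\mathbf B_{p2},\dots\}\subset\mathbb{R}^d$, labeled or not, each with at most $r$ instances. They are the vertices of a graph $G=(V,E,\omega)$ with positive weights. The degree normalization of [22] is absorbed into the instances and then kept fixed. The soft labels and the graph term are
$$f_p(\mathbf w)=\max_j\mathbf w^T\mathbf B_{pj},\qquad H_G(\mathbf w)=\sum_{pq\in E}\omega_{pq}\,|f_p(\mathbf w)-f_q(\mathbf w)|.$$
Links with the same endpoints can be merged, so we take $G$ to be simple and undirected.

At an iterate $\mathbf w'$, let $u_p$ be the least index maximizing $\mathbf w'^T\mathbf B_{pj}$, and put $\ell_p(\mathbf w)=\mathbf w^T\mathbf B_{pu_p}$. Eliminating the link slacks from the CCCP subproblem [22, problem (2)] gives the convex surrogate
$$H_G(\mathbf w\mid\mathbf w')=\sum_{pq\in E}\omega_{pq}\max\{0,\ f_p(\mathbf w)-\ell_q(\mathbf w),\ f_q(\mathbf w)-\ell_p(\mathbf w)\}.$$
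It satisfies $H_G(\mathbf w\mid\mathbf w)=H_G(\mathbf w)$.

An *$\varepsilon$-link sparsifier* is a reweighted subgraph $G'$ with $|H_{G'}(\mathbf w)-H_G(\mathbf w)|\le\varepsilon H_G(\mathbf w)$ for all $\mathbf w$. Throughout, $0<\varepsilon\le1/2$, and constants are absolute unless they carry a subscript $\gamma$. We write $\partial S$ for the set of edges leaving $S\subseteq V$, and $\mathrm{cut}_G(S)$ for their total weight.

### 2.2 Formulation

The *traces* of a family $\mathcal F\subseteq2^V$ on $U\subseteq V$ are the sets $S\cap U$ with $S\in\mathcal F$. For $d,r\ge1$, call $\mathcal F$ *$(d,r)$-bounded* if, for every $s\ge1$, it has at most $(2rs)^d$ traces on any set of $s$ vertices. By the Sauer–Shelah lemma, a family of VC dimension $d$ has at most $(s+1)^d$ traces, so it is $(d,1)$-bounded. We say that $G'$ *$\varepsilon$-preserves* $\mathcal F$ if $|\mathrm{cut}_{G'}(S)-\mathrm{cut}_G(S)|\le\varepsilon\,\mathrm{cut}_G(S)$ for all $S\in\mathcal F$.

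**Theorem 1:** The bags determine a $(3d+4,r)$-bounded family $\mathcal F$ such that every $G'$ that $\varepsilon$-preserves $\mathcal F$ satisfies
$$|H_{G'}(\mathbf w\mid\mathbf w')-H_G(\mathbf w\mid\mathbf w')|\le\varepsilon H_G(\mathbf w\mid\mathbf w')\quad\text{for all }\mathbf w,\mathbf w'.\tag{1}$$

**Proof:** Put $a_p=(f_p+\ell_p)/2$ and $b_p=(f_p-\ell_p)/2\ge0$. The maximum in the term of link $pq$ equals $|a_p-a_q|+b_p+b_q$. Hence
$$H_G(\mathbf w\mid\mathbf w')=\int_{\mathbb{R}}\mathrm{cut}_G(\{p:a_p>\theta\})\,d\theta+\sum_pb_p\,\mathrm{cut}_G(\{p\}).$$
Let $\mathcal F$ consist of the singletons and the sets $\{p:a_p>\theta\}$, over all $\mathbf w,\mathbf w',\theta$. Then (1) follows.

Halfspaces in $\mathbb{R}^d$ have VC dimension $d+1$. On $s$ bags, the indices $u_p$ are determined by which of the at most $sr^2$ differences $\mathbf B_{pj}-\mathbf B_{pj'}$ have positive product with $\mathbf w'$. This leaves at most $(2rs)^{2d+2}$ possibilities. Given the indices, a level set is determined by the trace of a halfspace on the at most $rs$ points $(\mathbf B_{pj}+\mathbf B_{pu_p})/2$. So the number of traces is at most $(2rs)^{3d+3}+s+1\le(2rs)^{3d+4}$. ∎

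From now on, $\mathcal F$ is an arbitrary $(d,r)$-bounded family.

### 2.3 Sparsification Procedure with Gaussian Projection

Following Reis and Rothvoss [16], we remove a constant fraction of the edges in each round by a partial coloring. If the current graph $G$ has $m$ edges, set
$$\Delta=\lceil2m/n\rceil,\qquad\nu=d\ln(r\Delta),\qquad\alpha=C_1\sqrt\nu/\Delta,$$
$$\mathcal K=\Big\{x\in\mathbb{R}^E:\ \Big|\sum_{e\in\partial S}\omega_ex_e\Big|\le\alpha\,\mathrm{cut}_G(S)\ \text{ for all }S\in\mathcal F\Big\}.\tag{2}$$
The procedure is given in Table 1. The constant $\delta$ comes from Lemma 1, and $C_1,C_2$ are large constants.

Table 1: Link sparsification

> **Input:** $G$, the list $\mathcal F$, and $\varepsilon$.
>
> **While** $m>C_2\,n\varepsilon^{-1}\sqrt{d\ln(r/\varepsilon)}$:
> 1. Form $\mathcal K$ by (2).
> 2. Draw a standard Gaussian $g\in\mathbb{R}^E$, and compute its nearest point $x$ in $\mathcal K\cap[-1,1]^E$. Repeat until at least $\delta m$ coordinates of $x$ are $\pm1$.
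> 3. If necessary replace $x$ by $-x$, so that at least $\delta m/2$ coordinates are $-1$.
> 4. Set $\omega_e\leftarrow(1+x_e)\omega_e$, and delete the edges of weight zero.
>
> **Output:** the current graph.

We use two standard facts about Gaussian measure. First, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Second, by the Šidák–Khatri inequality [18, Lemma 5], the intersection of a symmetric convex set with a strip $\{x:|\langle y,x\rangle|\le t\}$ has measure at least the product of their measures.

The next lemma is the argument of Rothvoss [18, Theorems 7 and 8]. We repeat it because the subspace will not be known to the algorithm.

**Lemma 1:** There is a constant $\delta\in(0,1)$ with the following property. Let $\mathcal K\subseteq\mathbb{R}^m$ be closed, convex and symmetric. Suppose its section by some coordinate subspace of dimension at least $(1-\delta)m$ has Gaussian measure at least $e^{-\delta m}$ in that subspace. Then, for large $m$, one draw in Step 2 succeeds with probability at least $1/2$.

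**Proof:** Since $\Pr(|g_e|\ge2)>1/25$, the distance from $g$ to the cube is at least $\sqrt m/5$ with probability $1-o(1)$. Let $\mathcal K(I)=\{x\in\mathcal K:|x_e|\le1\text{ for }e\in I\}$. If $I$ is the set of $\pm1$ coordinates of the nearest point, then by convexity that point is also nearest in $\mathcal K(I)$. So it suffices to show that, with probability $1-o(1)$, we have $\mathrm{dist}(g,\mathcal K(I))<\sqrt m/5$ for all $|I|<\delta m$.

By Šidák–Khatri, the section of $\mathcal K(I)$ has measure at least $e^{-2\delta m}$. By concentration, the mean distance to it within the subspace is at most $2\sqrt{\delta m}$. The other coordinates add at most $\sqrt{\delta m}$. For small $\delta$, the distance therefore reaches $\sqrt m/5$ with probability at most $e^{-m/200}$, and there are at most $e^{m/400}$ sets $I$. ∎

### 2.4 Analysis and Discussions

The main task is to show that $\mathcal K$ has a large section. Using one strip for each of the $(nr)^{O(d)}$ cuts would cost a factor $\sqrt{\ln n}$. We instead write every cut as a sum of vectors, each determined by the trace of $S$ on one ball, and put strips on these vectors only. Until the end of Theorem 2, assume $m\ge C_0n$ for a large constant $C_0$.

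**Bounding the degrees.** Replace each vertex with $t$ incident edges by $\lceil t/\Delta\rceil$ copies, and give each copy at most $\Delta$ of those edges. Replace each $S\in\mathcal F$ by the set of all copies of its vertices. The graph stays simple, the family stays $(d,r)$-bounded, and $\mathcal K$ is unchanged. The new number of vertices is $n'\le2n\le6m/\Delta$.

**Handling the weights.** Scale the weights so that $\omega_e\le1$, and let $E_j=\{e:2^{-j-1}<\omega_e\le2^{-j}\}$. Let $G_j$ be the *unweighted* graph with edge set $E_0\cup\dots\cup E_j$. Summing a geometric series for each edge gives
$$\sum_{j\ge0}2^{-j}\,\mathrm{cut}_{G_j}(S)\le4\,\mathrm{cut}_G(S).\tag{3}$$
Thus heavy edges can supply connectivity to all lighter classes at a constant total cost. Define
$$h(a)=\min\{a,\ \Delta^{1/3}a^{2/3}\}.$$

**Lemma 2:** There are a constant $\eta\in(0,1)$ and vertex partitions $\mathcal P_0,\mathcal P_1,\dots$ such that:

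(a) Summed over all $j$, at most $\delta m$ edges of $E_j$ join different parts of $\mathcal P_j$.

(b) If $P\in\mathcal P_j$, $A\subseteq P$ and $|A|\le|P|/2$, then $\mathrm{cut}_{G_j[P]}(A)\ge\eta\Delta\,h(|A|)$.

**Proof:** Let $D=\delta\Delta/48$. Put $\psi(s)=2s$ for $s\le D$, and $\psi(s)=8D-6D(D/s)^{1/3}$ for $s\ge D$. This function is increasing, concave and at most $8D$. Choose $\mathcal P_j$ to minimize
$$\#\{\text{edges of }G_j\text{ between parts}\}+\sum_{P}|P|\,\psi(|P|).$$
Call the minimum $\Phi_j$, and let $\Phi_{-1}\ge0$ be the minimum for the empty graph.

Using $\mathcal P_j$ as a candidate for $G_{j-1}$ shows that at most $\Phi_j-\Phi_{j-1}$ edges of $E_j$ cross $\mathcal P_j$. The partition with one part gives $\Phi_j\le8Dn'\le\delta m$. Summing over $j$ proves (a).

For (b), let $s=|P|$ and $1\le a=|A|\le s/2$. Splitting $P$ does not lower the objective, so
$$\mathrm{cut}_{G_j[P]}(A)\ge s\psi(s)-a\psi(a)-(s-a)\psi(s-a)\ge a\,(\psi(s)-\psi(a)).$$
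If $s\le D$, the case $a=1$ gives a vertex with at least $2(s-1)$ neighbors in $P$, which is impossible. So $s>D$. For $a\le D/2$ we get $\psi(s)-\psi(a)\ge D$. For $a\ge D/2$, concavity gives
$$\psi(s)-\psi(a)\ge\psi(2a)-\psi(a)\ge a\psi'(2a)=D\,(D/2a)^{1/3}.$$
This proves (b) with $\eta=(\delta/48)(\delta/96)^{1/3}$. ∎

Call an edge of $E_j$ *active* if it lies within a part of $\mathcal P_j$. A *cell* is a pair $(j,P)$ with $P\in\mathcal P_j$ such that the set $F$ of edges of $E_j$ inside $P$ is nonempty. The sets $F$ of the different cells partition the active edges.

Fix a cell, and write $\Gamma=G_j[P]$. Fix $S\subseteq P$ with $|S|\le|P|/2$, and put $\kappa=\mathrm{cut}_\Gamma(S)/\Delta$. Let $\mathrm{ball}(v,t)$ be the ball of radius $t$ about $v$ in the induced graph $\Gamma[S]$. The next lemma says that few vertices of $S$ have slowly growing balls.

**Lemma 3:** There is a constant integer $L\ge1$ such that, for every integer $i\ge0$, the set
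$$W_i=\{v\in S:\ |\mathrm{ball}(v,L2^i)|\le8^i\Delta\}$$
has at most $2^{i+1}\kappa/\eta$ vertices.

**Proof:** Start with $T=S$. While $T$ meets $W_i$, choose $v\in T\cap W_i$, and let $A_t$ be its ball of radius $t$ in $\Gamma[T]$. Stop at the least $t\ge0$ for which at most $\eta\Delta h(|A_t|)/4$ edges join $A_t$ to $T\setminus A_t$. Remove this *piece* $A_t$ from $T$.

We first bound the size of a piece. Put $\theta=(\eta/4)^{1/3}$ and $z_t=(|A_t|/\Delta)^{1/3}$. If the growth does not stop at $0$, then $v$ has more than $\eta\Delta/4$ neighbors in $T$, so $z_1\ge\theta$. If it continues past $t\ge1$, the degree bound gives $|A_{t+1}|\ge|A_t|+\eta h(|A_t|)/4$. Since $h(|A_t|)=\Delta\min\{z_t^3,z_t^2\}\ge\theta\Delta z_t^2$, we obtain
$$z_{t+1}^3\ge z_t^3+\theta^4z_t^2\ge(z_t+\theta^4/7)^3.$$
Hence $z_t\ge t\theta^4/7$ up to and including the stopping time. Take $L>7/\theta^4$. Because $v\in W_i$, the growth stops before radius $L2^i$. So each piece $A$ has $|A|\le8^i\Delta$, and therefore $|A|\le2^ih(|A|)$.

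An edge of $\Gamma[S]$ that leaves some piece leaves at most two. It was counted in the stopping rule of the first one removed. By Lemma 2(b),
$$\eta\Delta\sum_Ah(|A|)\le\sum_A\mathrm{cut}_\Gamma(A)\le\mathrm{cut}_\Gamma(S)+\frac{\eta\Delta}2\sum_Ah(|A|).$$
So $\sum_Ah(|A|)\le2\kappa/\eta$. The pieces cover $W_i$, and the claim follows. ∎

For an edge set $Z$, let $[Z]\in\mathbb{R}^F$ have entry $2^j\omega_e\le1$ at each $e\in Z\cap F$, and zero elsewhere. Write $\mathrm{star}_v=[\partial\{v\}]$. Norms are Euclidean.

**Lemma 4:** There is a decomposition
$$[\partial S]=\sum_{v\in S_0}\mathrm{star}_v+\sum_{i\ge0}\sum_{c\in S}\varphi_{c,i}$$
with $S_0\subseteq S$, such that:

(a) $|S_0|=O(\kappa)$, and $\sum_c\|\varphi_{c,i}\|=O(2^{-i}\kappa)$ for every $i$.

(b) Within the cell, $\varphi_{c,i}$ depends only on $c$, $i$ and the trace of $S$ on the $\Gamma$-ball of radius $3L2^i$ about $c$. It is zero unless $c$ is within $\Gamma$-distance $L2^i$ of an endpoint of an edge of $F$.

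**Proof:** The *scale* of $v\in S$ is the least $i\ge0$ with $|\mathrm{ball}(v,2L2^i)|\le8^i\Delta$. Let $S_i$ be the set of vertices of scale $i$. For $v\in S_i$, put $U_v=\mathrm{ball}(v,L2^i)$. These sets have three properties.

- By the triangle inequality, $U_v\subseteq W_i$.
- If $i\ge1$, the minimality of $i$ gives $|U_v|>8^{i-1}\Delta$.
- If $i=0$, then $|U_v|$ exceeds the degree of $v$ in $\Gamma[S]$.

For $v\notin S_0$, let $y_v=[\text{edges from }v\text{ to }P\setminus S]$. For $v\in S_0$, let $y_v=-[\text{edges from }v\text{ to }S]$. Then $[\partial S]=\sum_{v\in S_0}\mathrm{star}_v+\sum_{v\in S}y_v$. We spread each $y_v$ evenly over $U_v$:
$$\varphi_{c,i}=\sum_{v\in S_i:\ c\in U_v}\frac{y_v}{|U_v|}.$$
This gives the decomposition.

Every $v$ in this sum lies within distance $L2^i$ of $c$. Whether $v$ has scale $i$, and if so $U_v$ and $y_v$, can be read from the trace of $S$ within distance $2L2^i$ of $v$. This proves (b).

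Each edge lies in the support of at most two of the vectors $y_v$. Therefore
$$\sum_c\|\varphi_{c,i}\|^2\le2\sum_{v\in S_i}\frac{\|y_v\|^2}{|U_v|}.$$
For $i=0$, the right side is at most $2|S_0|\le2|W_0|=O(\kappa)$. For $i\ge1$, it is at most $2\,\mathrm{cut}_\Gamma(S)/(8^{i-1}\Delta)=O(8^{-i}\kappa)$. Only centers $c\in W_i$ contribute, and Lemma 3 bounds their number by $O(2^i\kappa)$. The Cauchy–Schwarz inequality now gives (a). ∎

**Theorem 2:** If $m\ge C_0n$ and $C_1$ is large enough, then $\mathcal K$ satisfies the hypothesis of Lemma 1, with the subspace of active edges.

**Proof:** The dimension condition is Lemma 2(a). We need two estimates for a standard normal variable $g$:
$$\Pr(|g|\le\lambda)\ge e^{-2/\lambda^2}\quad(\lambda>0),\qquad\Pr(|g|\le\lambda)\ge\exp(-2e^{-\lambda^2/2})\quad(\lambda\ge2).$$
The second follows from the usual tail bound. The first follows from Chebyshev's inequality when $\lambda\ge\sqrt2$, and from $\Pr(|g|\le\lambda)\ge\lambda/2$ otherwise.

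In each cell we impose two kinds of strips.

*Stars.* Require $|\langle\mathrm{star}_v,x\rangle|\le\sqrt{8/\delta}$ for all $v\in P$. Since $\sum_v\|\mathrm{star}_v\|^2\le2|F|$, the product of the measures of these strips is at least $e^{-\delta|F|/2}$.

*Local vectors.* For each $S\in\mathcal F$, apply Lemma 4 to the smaller of $S\cap P$ and $P\setminus S$. A $\Gamma$-ball of radius $t$ has at most $2\Delta^t$ vertices. By Lemma 4(b), the number of distinct nonzero vectors $\varphi_{c,i}$ that arise at scale $i$ is at most
$$4|F|\Delta^{L2^i}\cdot2\big(4r\Delta^{3L2^i}\big)^d\le|F|\exp(C2^i\nu)$$
for a constant $C$. For each such vector $\varphi$, require $|\langle\varphi,x\rangle|\le\lambda_i\|\varphi\|$, where $\lambda_i=C'\sqrt{2^i\nu}$. Since $\nu\ge1$, a large constant $C'$ ensures
$$\sum_{i\ge0}2\exp(C2^i\nu-\lambda_i^2/2)\le\delta/2.$$
So the product of these measures is also at least $e^{-\delta|F|/2}$.

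By Šidák–Khatri, the intersection of the strips of all cells has measure at least $e^{-\delta m}$ in the active subspace. Let $x$ lie in this intersection, and let $S\in\mathcal F$. In each cell, Lemma 4(a) gives
$$|\langle[\partial S],x\rangle|\le O(\kappa)+\sum_{i\ge0}\lambda_i\,O(2^{-i}\kappa)=O\Big(\frac{\sqrt\nu}\Delta\Big)\,\mathrm{cut}_{G_j[P]}(S\cap P).$$
Multiply by $2^{-j}$, sum over the cells, and apply (3). The result is $|\sum_{e\in\partial S}\omega_ex_e|=O(\sqrt\nu/\Delta)\,\mathrm{cut}_G(S)$, so $x\in\mathcal K$. ∎

**Theorem 3:** Let $G$ be any positively weighted graph on $n$ vertices, and let $\mathcal F$ be $(d,r)$-bounded. Some reweighted subgraph with
$$O\Big(\frac n\varepsilon\sqrt{d\ln(r/\varepsilon)}\Big)$$
edges $\varepsilon$-preserves $\mathcal F$. For $d\le\varepsilon^{-2}$, Table 1 finds one by solving an expected $O(\ln n)$ convex quadratic programs, each with $O(|\mathcal F|+|E|)$ constraints.

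**Proof:** By [4], $O(n/\varepsilon^2)$ edges suffice to $\varepsilon$-preserve all cuts. This settles the case $d>\varepsilon^{-2}$.

Otherwise, by Lemma 1 and Theorem 2, each round needs at most two draws in expectation and multiplies $m$ by at most $1-\delta/2$. By (2), it changes each cut in $\mathcal F$ by a factor within $1\pm\alpha$.

Write $t=m/n$ and $t_*=C_2\varepsilon^{-1}\sqrt{d\ln(r/\varepsilon)}$. Every round has $t>t_*$. Since $\ln(3rt)/t$ is decreasing for $t\ge1$,
$$\alpha\le C_1\frac{\sqrt{d\ln(3rt)}}t\le C_1\frac{\sqrt{d\ln(3rt_*)}}{t_*}\sqrt{\frac{t_*}t}.$$
The factors $\sqrt{t_*/t}$ sum to $O(1)$ over the rounds. Also $t_*\le C_2(r/\varepsilon)^3$. So the values of $\alpha$ sum to $O(\varepsilon\sqrt{\ln C_2}/C_2)$, which is at most $\varepsilon/2$ for large $C_2$. The accumulated factor lies within $1\pm\varepsilon$. ∎

**Corollary 1:** Every B-MILSD input has an $\varepsilon$-link sparsifier that satisfies (1) and has
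$$O\Big(\frac n\varepsilon\min\Big\{\frac1\varepsilon,\ \sqrt{d\ln(r/\varepsilon)}\Big\}\Big)\tag{4}$$
links.

**Proof:** Combine Theorem 1 with Theorem 3 or with [4]. ∎

The other terms of the B-MILSD objective are nonnegative. So one sparsifier preserves the objective and all CCCP subproblem objectives within $1\pm\varepsilon$, for all labels and trade-off parameters. The family in Theorem 1 can be listed from hyperplane arrangements, and it has polynomial size for fixed $d$.

Several ingredients have earlier sources. Sketches gain a factor $1/\varepsilon$ by controlling degrees inside expanders [1, 7, 11], and our star strips serve the same purpose. Expansion that weakens with the size of the set goes back to Komlós and Szemerédi [10], and Lemma 3 uses region growing as in [12]. Discrepancy was applied to approximations of VC classes in [14]. Locality arguments replace $\ln n$ by the logarithm of the degree in graph lifts [5] and additive sparsifiers [3]. Nested partitions of a different kind recently gave Eulerian sparsifiers of linear size [15]. The main new step here is Lemma 4, which makes an arbitrary cut local. Lemma 2 lets it apply to arbitrary weights with only a constant loss.

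## 3 Lower Bounds

In this section $\varepsilon$ is below a small absolute constant, and $n\ge\varepsilon^{-2}$. The bounds hold even if $G'$ may use pairs that are not edges of $G$.

### 3.1 The Test Graph

For an integer $N\le n/2$, let $G$ consist of $\lfloor n/2N\rfloor$ disjoint unweighted copies of $K_{N,N}$, together with isolated vertices. Disjoint bipartite blocks are also used in the lower bound of [1]. This graph has at least $nN/4$ edges. All linked bags have the same degree, so degree normalization has no effect.

For one copy, let $M$ be the $N\times N$ matrix with entries $1-\omega'_{pq}$, where $\omega'$ denotes the weights of $G'$. Call the copy *thin* if at least $3/4$ of these entries equal $1$. If $G'$ has fewer than $nN/16$ edges, some copy is thin.

Let $X$ be a set of left vertices and $Y$ a set of right vertices of the copy. Write $M(X,Y)$ for the sum of the entries in $X\times Y$. In any graph, $\mathrm{cut}(X)+\mathrm{cut}(Y)-\mathrm{cut}(X\cup Y)$ is twice the weight between $X$ and $Y$. So if these three cuts are $\varepsilon$-preserved, then
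$$|M(X,Y)|\le\varepsilon N(|X|+|Y|).\tag{5}$$

**Lemma 5:** Let $M$ be a real $s\times t$ matrix in which at least half the entries equal $1$. Let $j$ and $b$ be positive integers with $j\le\lceil s/4\rceil$ and $b\le\lceil32^{-j}t/3\rceil$. Then there are a set $X$ of rows and a set $Y$ of $b$ columns with $|M(X,Y)|\ge b\sqrt{sj}/12$.

**Proof:** At least a third of the columns contain at least $s/4$ ones. Give the rows independent uniform signs, and fix such a column. Divide its ones into $j$ groups, each of size at least $s/(8j)$.

By the Paley–Zygmund inequality, a sum of $a$ random signs is at least $\sqrt a/2$ with probability at least $3/32$. The signed sum of the entries outside the groups is nonnegative with probability at least $1/2$. So the signed column sum is at least $\sqrt{sj}/6$ with probability at least $\frac12(3/32)^j\ge32^{-j}$.

Hence some choice of signs achieves this in a set $Y$ of $b$ columns. Either the positive rows or the negative rows can serve as $X$. ∎

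For an integer $1\le s\le(2400\varepsilon)^{-2}$, define $N_s=s\lfloor1/(2400\varepsilon\sqrt s)\rfloor$. Then
$$\frac{\sqrt s}{4800\varepsilon}\le N_s\le\frac{\sqrt s}{2400\varepsilon}\le\frac n2.$$
By Lemma 5 with $j=1$ and $b=\lceil s/96\rceil$, every $s\times s$ submatrix in which at least half the entries equal $1$ contains a pair $X,Y$ with
$$|M(X,Y)|\ge s^{3/2}/1152.\tag{6}$$
When $N=N_s$, any pair with $|X|,|Y|\le s$ that satisfies (6) violates (5).

### 3.2 Bags

**Theorem 4:** For all $d\ge5$ and $r\ge2$, there is a B-MILSD input for which every $\varepsilon$-link sparsifier has
$$\Omega\left(\frac n\varepsilon\min\left\{\frac1\varepsilon,\ \sqrt{d\ln r}+\sqrt{d\min\Big\{d,\ \ln\Big(2+\frac1{d\varepsilon^2}\Big)\Big\}}\right\}\right)$$
links.

**Proof:** Let $k=\lfloor(d-1)/4\rfloor\ge d/8$. Consider any collection of vertex sets, called *atoms*, in which each vertex belongs to at most $r-1$ atoms. Give the atoms distinct integers $\tau$. Let bag $p$ contain the zero vector and, for each atom containing $p$, the point $(1,\tau,\dots,\tau^{d-1})$.

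Choose at most $2k$ atoms, with integers $\tau_i$. The polynomial $1-\prod_i(\tau-\tau_i)^2$ has degree at most $d-1$. It equals $1$ at each $\tau_i$ and is nonpositive at all other integers. If $\mathbf w$ is its coefficient vector, the soft labels are exactly the indicator of the union of the chosen atoms. Thus a link sparsifier $\varepsilon$-preserves the cut of every union of at most $2k$ atoms. We use two collections of atoms.

*Large bags.* Put $s=\min\{k\lfloor\log_2r\rfloor,\lfloor(2400\varepsilon)^{-2}\rfloor\}$ and $N=N_s$. Divide each side of each copy into groups of size $s$. Divide each group into at most $k$ blocks of size at most $\log_2r$. The atoms are the nonempty subsets of the blocks, so each vertex belongs to at most $r/2$ atoms. A similar encoding gives the factor $\ln r$ in the VC dimension of MIL [19].

In a thin copy, some pair of groups spans a submatrix in which at least half the entries equal $1$. It contains a pair satisfying (6), and both sets are unions of at most $k$ atoms. This contradicts (5). So at least $nN_s/16$ links are needed, which is $\Omega\big(\frac n\varepsilon\min\{1/\varepsilon,\sqrt{d\ln r}\}\big)$.

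*Bags of size two.* Let the atoms be the singletons, and put
$$j=\min\Big\{\lceil k/4\rceil,\ \Big\lfloor\log_{32}\frac1{75\varepsilon\sqrt k}\Big\rfloor\Big\}.$$
If $j<1$, then $1/(d\varepsilon^2)=O(1)$, and the first construction already proves the theorem. Otherwise put $N=\lfloor\sqrt{kj}/(25\varepsilon)\rfloor$. The choice of $j$ gives $3k\cdot32^j\le N\le n/2$.

In a thin copy, take the $k$ rows with the most ones, and apply Lemma 5 with $b=k$. It gives sets with $|X|,|Y|\le k$ and
$$|M(X,Y)|\ge k\sqrt{kj}/12>2\varepsilon Nk,$$
contradicting (5). So $\Omega(n\sqrt{kj}/\varepsilon)$ links are needed, where $j=\Omega(\min\{d,\ln(2+1/(d\varepsilon^2))\})$. The better of the two constructions proves the theorem. ∎

Consequently, for $d\ge5$ and $r\ge2$, the bound (4) is optimal up to a factor $O(\sqrt{\ln(1/\varepsilon)})$. It is optimal up to a factor depending only on $\gamma$ if $r\ge\varepsilon^{-\gamma}$, or if $\ln(1/\varepsilon)\le d\le\varepsilon^{\gamma-2}$.

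### 3.3 Families of Bounded VC Dimension

For general families, the logarithm in Theorem 3 is needed even in constant dimension. Take $N=N_s$. A *random test* in a copy chooses a uniform $s$-subset of each side, and then uniform subsets $X$ and $Y$ of these two sets.

If the copy is thin, Markov's inequality shows that, with probability at least $1/2$, at least half the entries of the chosen $s\times s$ submatrix equal $1$. Hence
$$\Pr\big[(X,Y)\text{ satisfies (6)}\big]\ge4^{-s}/2.\tag{7}$$

**Theorem 5:** Fix $\gamma>0$, and let $9\le d\le\varepsilon^{\gamma-2}$. There are a graph on $n$ vertices and a family of VC dimension at most $d$ such that $\varepsilon$-preserving the family requires $\Omega_\gamma\big(\frac n\varepsilon\sqrt{d\ln(1/\varepsilon)}\big)$ edges.

**Proof:** If $d\ge\ln(1/\varepsilon)$, use the proof of Theorem 4 with $r=2$. It involves only sets of at most $2k\le d$ vertices, and these form a family of VC dimension at most $d$.

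Otherwise let $s=\lfloor\frac d{10}\log_4(1/\varepsilon)\rfloor\le\ln^2(1/\varepsilon)$ and $N=N_s$. Draw $Q=\lfloor\varepsilon^{-3-d/10}\rfloor$ independent tests $(X_i,Y_i)$. Let the family consist of the sets $X_i$, $Y_i$ and $X_i\cup Y_i$, repeated in every copy.

For fixed $M$, condition (6) says that $\mathbf 1_X\mathbf 1_Y^T$ lies in one of two halfspaces of $\mathbb{R}^{N^2}$. If $M$ is thin, then by (7) one of them has probability at least $\beta=4^{-s-1}$. By the net theorem [9, 13], $O(N^2\beta^{-1}\ln(1/\beta))$ independent samples hit all halfspaces of probability at least $\beta$, with probability at least $3/4$. For small $\varepsilon$, $Q$ exceeds this number. On this event, every thin matrix violates (5) on some test, so at least $nN_s/16$ edges are needed.

It remains to bound the VC dimension. For $i\ne i'$, the sets $X_i\cup Y_i$ and $X_{i'}\cup Y_{i'}$ share at least $d$ vertices with probability at most $(2s^2/N)^d\le\varepsilon^{0.9d}$. Since $Q^2\varepsilon^{0.9d}\le\varepsilon^{0.7d-6}<1/4$, we may also assume that no two do.

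Suppose a set of $d+1$ vertices were shattered. It lies in some $X_i\cup Y_i$ within one copy. Each of its $d+1$ subsets of size $d$ must then be the trace of one of the three sets of that same test. This is impossible. ∎

### 3.4 Methods That Ignore the Instances

**Theorem 6:** Let $n\ge\varepsilon^{-4}$. Suppose a randomized method sees only $G$ and $\varepsilon$, and always outputs at most $m$ links. Suppose that, for every graph and every choice of bags of size at most two in $\mathbb{R}^5$, its output is an $\varepsilon$-link sparsifier with probability at least $1/2$. Then
$$m=\Omega\Big(\frac n\varepsilon\min\Big\{\frac1\varepsilon,\ \sqrt{\ln n}\Big\}\Big).$$

**Proof:** Put $s=\min\{\lfloor\frac14\log_2n\rfloor,\lfloor(2400\varepsilon)^{-2}\rfloor\}$ and $N=N_s$. Then $4^s\le\sqrt n$ and $N\le\sqrt n/2400^2$, so there are at least $100\cdot4^s$ copies. Draw one independent test in each copy, and use its two sets as atoms in the construction of Theorem 4. The atoms are disjoint, so $r=2$ and $d=5$ suffice.

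In a fixed output with fewer than $nN/32$ links, at least half the copies are thin. By (7), this output is a link sparsifier for the random bags with probability at most $(1-4^{-s}/2)^{50\cdot4^s}\le e^{-25}$. Averaging over the randomness of the method shows that $m\ge nN_s/32$. ∎

## 4 Conclusions

This paper studies how many links are needed to represent the graph term of bag-level MILSD. The answer is at most $O\big(\frac n\varepsilon\sqrt{d\ln(r/\varepsilon)}\big)$ for every weighted graph, and the same links serve all CCCP subproblems. The proof applies to every family of cuts of bounded VC dimension. Section 3 gives matching lower bounds, for bags and for VC classes, in the ranges stated there.

The results are theoretical. The constants are large, and Table 1 lists a family whose size can be exponential in $d$. A construction that is polynomial in $d$ is left for future work. So are the remaining factor $\sqrt{\ln(1/\varepsilon)}$ for bags of constant size in constant dimension, and the dimensions $d\le4$.
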